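# Sample Reuse in Learning Cascades: a Lower Bound for Learners That Know the Whole Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning cascade solves $L$ problems in turn, and each answer determines the next hypothesis class. We ask whether one sample can serve all levels when every class has VC dimension $O(d)$. In the worst case, reuse saves at most a logarithmic factor. We construct a cascade in which every class contains a nearly perfect hypothesis, yet every learner with $m$ examples has average error $\Omega(\min\{1,Ld/m\})$ per level. This holds for randomized, computationally unbounded learners that know the entire cascade in advance.

We then realize the example by transformation groups, in the hierarchical multi-task model of Zweig and Weinshall, with a given initial hypothesis and with their cascade assumptions imposed on the support of the data. Every learner that outputs a member of the hypothesis class has final error $\Omega(\min\{1,L^2d/m\})$. A separate sample for each level matches both bounds up to a logarithm.

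## 1. Introduction

Hierarchical multi-task learning replaces one large search by a sequence of small ones. In the cascade of (Zweig and Weinshall, 2013), which builds on the task relatedness of (Ben-David and Borbely, 2008), each level searches the orbit of the previous hypothesis under a group. The levels train on nested samples, and their Theorem 3 charges only a $\log L$ term for making all $L$ levels accurate together. However, the class searched at one level was selected using the same examples that are then used to search it.

Dependence of this kind is the subject of adaptive data analysis. At constant accuracy, $\tilde O(\sqrt L)$ examples suffice for $L$ adaptive statistical queries (Dwork et al., 2015a). With an extra factor $\log K$, the same holds for minimization over $K$ candidates (Bassily et al., 2016) and for medians over $K$ values (Feldman and Steinke, 2017). One might hope for a square-root law in terms of the VC dimension.

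The lower bounds of (Hardt and Ullman, 2014; Steinke and Ullman, 2015) reach order $\sqrt L$. They use an adversary who holds secrets from the learner. A hierarchy of groups holds none: the learner can inspect every later level before making its first choice. Removing the adversary's advantage was studied by (Elder, 2016), and by (Nissim et al., 2023), who prove computational lower bounds under cryptographic assumptions.

We prove an unconditional lower bound that is linear in $L$, for a fixed and fully known cascade (Theorem 1). For example, $2m+2$ levels of VC dimension at most three defeat every learner with $m$ examples. We know of no earlier linear bound in this setting. Theorem 2 transfers the result to the final error of a proper learner in the model of Zweig and Weinshall, under the conventions of Section 2.1.

The construction alternates two levels. At the first, any useful hypothesis implicates one of the training examples. At the second, the only accurate answer names that example, which is then useless for solving later first levels. The loop of identifying and removing examples comes from (Hardt and Ullman, 2014). Implicating a member of an ordered population is the idea of interior point fingerprinting codes (Bun et al., 2015), and tracing from a reference example appears in (Dwork et al., 2015b). Our new ingredient is a VC class for which every example carries a tracing key, while the keys in the training set do not help the learner to escape tracing.

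Section 2 gives the setting and Section 3 constructs this class. Section 4 proves the lower bound, and Section 5 realizes it by groups.

## 2. Cascades with a Known Hierarchy

### 2.1. Task Relatedness Background

A hierarchical decomposition has nested sets of tasks $\mathcal T_0\supset\dots\supset\mathcal T_L=\{1\}$ and groups of transformations of the domain, with $\mathcal F_{l-1}=\mathcal G_l\mathcal F_l$ and $\mathcal F_L$ trivial. The distributions of tasks in $\mathcal T_l$ differ by elements of $\mathcal F_l$. Write $[h]_{\mathcal G}=\{h\circ g:g\in\mathcal G\}$. At level $l$, the algorithm CMT-ERM replaces $h$ by an empirical risk minimizer in $[h]_{\mathcal G_l}$, using the pooled examples of $\mathcal T_l$.

We use the case most favorable to pooling, in which all tasks have the same distribution $P$ on pairs $(x,b)$. We write $Er$ for error under $P$; the error of a class is the infimum over its members. The *excess* of a step $g\in\mathcal G_l$ from $h$ is
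$$ex(g)=Er(h\circ g)-Er([h]_{\mathcal G_l}).$$
Put
$$R^{gf}=P(b=1,\ h\circ g=1,\ h\circ f=0)-P(b=0,\ h\circ g=1,\ h\circ f=0).$$
A *completion* of $g$ is an $f\in\mathcal F_l$ that minimizes $Er(h\circ g\circ f)$. The cascade assumptions require the following whenever $ex(g)\le\epsilon$.

1. **Multiplicativity.** $h\circ g\circ f=(h\circ g)\cdot(h\circ f)$ for a completion $f$ of $g$.
2. **Indifference.** $|R^{g^*f^*}-R^{gf^*}|\le ex(g)$, where $ex(g^*)=0$ and $f^*$ is a completion of $g^*$.

We adopt three conventions.

- The cascade starts from a given $h_0$. The source allows this in place of an initial search over the whole class $\mathbb H$, and does so in its experiment.
- Multiplicativity is required on the support of $P$. Required everywhere, it forces $h\circ g\le h$, and hence $h\circ g=h$ when $g$ has finite order. That would exclude the feature swaps of the source's experiment.
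- As in the source's displayed assumptions, $g$ must be multiplicative with its own completions. We do not require this of the completions of other steps.

The purpose of the assumptions is to bound the permanent loss from a step by twice its excess. Our example satisfies this directly, with an arbitrarily small slack $\eta$:
$$Er([h\circ g]_{\mathcal F_l})-Er([h]_{\mathcal F_{l-1}})\le 2\,ex(g)+\eta. \tag{1}$$

### 2.2. Cascades as Trees

**Definition 1** A *cascade* of depth $L$ is a finite rooted tree with all leaves at depth $L$, and a classifier at every non-root node. Its *dimension* is the largest VC dimension of the set of classifiers at the children of a node. A *learner* knows the cascade, receives $m$ iid examples, and outputs a path from the root to a leaf.

The learner need not choose the path from the top down.

### 2.3. Learning from Fresh Samples

The source states rates of order $1/\epsilon$, which need a low-noise condition. Our examples satisfy the following one, so noise will not be the cause of their difficulty.

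**Definition 2** A class is *$\eta$-clean* if it has a member $c^*$ such that, outside a set of examples of probability at most $\eta$, $c^*$ errs only where every member errs.

**Lemma 1** Consider an $\eta$-clean class of VC dimension at most $\Delta$, where $1\le\Delta\le n$ and $\eta\le1/n^2$. Empirical risk minimization on $n$ fresh examples has expected excess $O((\Delta/n)\log(en/\Delta))$.

*Proof.* With probability at least $1-n\eta$ the sample avoids the exceptional set. Every empirical minimizer then agrees with $c^*$ on the sample. The realizable VC bound (Blumer et al., 1989), with target $c^*$, bounds its expected disagreement with $c^*$ by the stated quantity. Finally, $c^*$ has excess at most $\eta$. ∎

## 3. A Traceable Hypothesis Class

### 3.1. Acyclic Groups

Let a group $\Gamma$ be generated by a set $E$ of distinct non-trivial involutions. For $\alpha\subseteq E$, let $\Gamma[\alpha]$ be the subgroup generated by $\alpha$. By a *coset* we always mean a set $\gamma\Gamma[\alpha]$. A *coset cycle* of length $r$ is a sequence $(\gamma_s,\alpha_s)_{s\in\mathbb Z_r}$ such that, for all $s$,
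$$\gamma_{s+1}\in\gamma_s\Gamma[\alpha_s],\qquad \gamma_s\Gamma[\alpha_{s-1}\cap\alpha_s]\ \cap\ \gamma_{s+1}\Gamma[\alpha_s\cap\alpha_{s+1}]=\emptyset .$$

We use the following theorem of (Otto, 2012): *for every finite $E$ and every $M$, there is a finite such group with no coset cycle of length $2\le r\le M$.*

Fix an integer $N\ge2$ and a set $E$ partitioned into nonempty parts $E_1,\dots,E_N$. Take Otto's group with $M=100N$. Call a cyclic sequence of cosets a *ring* if every two consecutive members meet and every three consecutive members have empty intersection.

**Lemma 2** We have $\Gamma[\alpha]\cap\Gamma[\beta]=\Gamma[\alpha\cap\beta]$. There is no ring of length between $3$ and $M$.

*Proof.* An element $\gamma\in\Gamma[\alpha]\cap\Gamma[\beta]$ outside $\Gamma[\alpha\cap\beta]$ would give the coset cycle $(1,\alpha),(\gamma,\beta)$.

Given a ring $(B_s)$, choose $\gamma_s\in B_{s-1}\cap B_s$. The two sets that a coset cycle requires to be disjoint lie in $B_{s-1}\cap B_s$ and $B_s\cap B_{s+1}$. So the ring gives a coset cycle. ∎

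### 3.2. The Class and Its Dimension

For $y\in[N]$ put $x_y(\gamma)=\gamma\Gamma[E\setminus E_y]$. These cosets are the *vertices* of a graph, and $y$ is the *type* of $x_y(\gamma)$. Two distinct vertices are adjacent if they meet, so adjacent vertices have different types. The intuition for this geometry comes from free pseudospaces (Baudisch and Pillay, 2000).

**Definition 3** A vertex $a$ *reaches* $x$ if a path with strictly decreasing types, possibly of length zero, leads from $a$ to $x$. The *rank* $\rho(a,\gamma)$ is the largest $y$ such that $a$ reaches $x_y(\gamma)$, or $0$ if there is none.

The vertices $x_1(\gamma),\dots,x_N(\gamma)$ form a clique. Hence $a$ reaches $x_y(\gamma)$ exactly when $y\le\rho(a,\gamma)$.

**Lemma 3** The family of sets $\{x: a\text{ reaches }x\}$, indexed by the vertices $a$, has VC dimension at most $3$.

*Proof.* Suppose that sixteen vertices $a$ shatter $q_1,\dots,q_4$. Fix a descending path for each pair in which $a$ reaches $q_s$. Let $W$ consist of these paths, the sixteen vertices and the four points. Then $|W|\le 64N+20\le M$.

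An induced cycle of length at least four is a ring, so the graph induced on $W$ is chordal. It therefore has a tree decomposition whose bags are cliques (Gavril, 1974). Attach a leaf with bag $\{q_s\}$ for each $s$, and duplicate bags until the tree has maximum degree three. Some tree edge then has two of these leaves on each side.

Let $W_1\ni q_1,q_2$ and $W_2\ni q_3,q_4$ be the unions of the bags on the two sides, after renumbering. The set $Q=W_1\cap W_2$ is a clique, and every path within $W$ from $W_2$ to $W_1$ meets it.

Take one of the sixteen vertices $a$ in $W_2$. It reaches $q_1$ exactly when the highest-type vertex of $Q$ that it reaches does so, and likewise for $q_2$. If it reaches no vertex of $Q$, it reaches neither point. The sets reached by vertices of $Q$ are nested. Thus the traces of these vertices $a$ on $\{q_1,q_2\}$ form a chain, and one singleton, say $\{q_1\}$, is missing.

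In the same way one singleton, say $\{q_3\}$, is missing from the traces on $\{q_3,q_4\}$ of those $a$ in $W_1$. So none of the sixteen has trace $\{q_1,q_3\}$, a contradiction. ∎

### 3.3. Two Properties of the Rank

Fix $a$ and write $\rho(\gamma)=\rho(a,\gamma)$. The set $U_j=\{\gamma:\rho(\gamma)>j\}$ is the union of the vertices of type greater than $j$ that $a$ reaches. Any two of these vertices are joined, through $a$, by a walk on at most $2N$ of them.

Thus, if cosets $B$ and $B'$ both meet $U_j$, there is a sequence $B,q_1,\dots,q_r,B'$ in which consecutive members meet, the $q_s$ are such vertices, and $1\le r\le2N$. We call a shortest such sequence a *bridge*. Non-consecutive members of a bridge are disjoint, except possibly for $B$ and $B'$.

The first property is that one particular generator is needed to raise the rank.

**Lemma 4** For every $\gamma$ there is an $e^*\in E$ such that, whenever $e^*\notin J\subseteq E$, the maximum of $\rho$ on $\gamma\Gamma[J]$ is $\rho(\gamma)$.

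*Proof.* Let $U=U_{\rho(\gamma)}$, and let $\mathcal J$ be the family of sets $J$ for which $\gamma\Gamma[J]$ meets $U$. If $\mathcal J$ is empty, any generator will do.

Take $J,J'\in\mathcal J$, and put $B=\gamma\Gamma[J]$ and $B'=\gamma\Gamma[J']$. These cosets meet at $\gamma$. If $B\cap B'$ missed $U$, a bridge between them, read cyclically, would be a ring. So $B\cap B'=\gamma\Gamma[J\cap J']$ meets $U$.

Hence $\mathcal J$ is closed under intersection. It does not contain $\emptyset$, so its members share a generator $e^*$. ∎

The second property is that a prescribed positive rank is hard to hit.

**Lemma 5** Let $j\in[N]$ and $\emptyset\ne E'\subseteq E_j$. If $C\subseteq\Gamma$ is closed under right multiplication by $E'$, then at most $|C|/|E'|$ of its elements have rank $j$.

*Proof.* Let $\rho(\gamma)=j$ and $e\in E_j$. We first show that $\rho(\gamma e)<j$. We have $x_y(\gamma e)=x_y(\gamma)$ for $y\ne j$, so $\rho(\gamma e)\le j$.

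Suppose equality holds. Then $a$ reaches both $B=x_j(\gamma)$ and $B'=x_j(\gamma e)$. These are disjoint, since $e\notin\Gamma[E\setminus E_j]$ by Lemma 2. So $a$ has type greater than $j$, and each of $B,B'$ meets $U_j$ through its predecessor on a descending path.

The coset $\{\gamma,\gamma e\}$ meets both $B$ and $B'$ and misses $U_j$. Appending it to a bridge gives a ring, a contradiction.

Now consider the map $(\gamma,e)\mapsto\gamma e$ on pairs with $\gamma\in C$, $\rho(\gamma)=j$ and $e\in E'$. An image $\gamma'$ has rank below $j$. By Lemma 4, at most one generator $e$ satisfies $\rho(\gamma'e)>\rho(\gamma')$. So the map is an injection into $C$. ∎

## 4. The Cost of Sample Reuse

### 4.1. Construction

Fix positive integers $T,d,m$ and $0<\eta\le1/20$. Let $N=\lceil T/\eta\rceil$, and let $p$ be a prime with $p-1\ge TN/\eta$. Apply Section 3 with
$$E_j=\{j\}\times(\mathbb F_p^{m+1}\setminus\{0\}).$$
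For $\xi\in\mathbb F_p^{m+1}$ put $J_\xi=\{(j,s)\in E:\xi\cdot s=0\}$. Two facts follow.

- Any $m$ of the sets $J_\xi$ share at least $p-1$ generators from each $E_j$.
- A fixed generator lies in $J_\xi$ with probability $1/p$ when $\xi$ is uniform.

For a coset $\kappa$ let $\lambda(a,\kappa)=\max_{\gamma\in\kappa}\rho(a,\gamma)$. Lemma 4 gives, for all $a$ and $\gamma$,
$$\Pr_\xi\big[\lambda(a,\gamma\Gamma[J_\xi])\ne\rho(a,\gamma)\big]\le1/p\le\eta. \tag{2}$$

**Data.** There are $d$ *blocks*. The unknown parameter consists of one secret $\gamma_{k,D}\in\Gamma$ for each block $k$ and each $D\subseteq[N]$. For block $k$:

- A *key* consists of a uniform $\xi$ and the cosets $\kappa_D=\gamma_{k,D}\Gamma[J_\xi]$ for all $D$.
- A *record* consists of a uniform type $y\in[N]$ and the vertices $x_D=x_y(\gamma_{k,D})$ for all $D$ with $y\notin D$.

A *pool example* consists of a uniform block, with an independent key and record for it. We draw a pool example with probability $w$, and otherwise a blank point on which all classifiers are $0$. All labels are $0$, so a classifier errs exactly where it outputs $1$. The domain is the set of all points that can occur under any choice of secrets.

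**Tree.** There are $T$ rounds of two levels each. Every block has a state $D$, initially empty. A child specifies one choice for every block, and its classifier on block $k$ uses only that block's state and choices.

1. At the first level of a round, the choice is a vertex $a$. The classifier is $1$ when $y\notin D$ and $a$ does not reach $x_D$.
2. At the second level, the choice is $i\in\{0,\dots,N\}$. The classifier is $1$ when $\lambda(a,\kappa_D)\ne i$. If $i\ge1$, the state becomes $D\cup\{i\}$.

The tree does not depend on the secrets. By Lemma 3, a first-level class has VC dimension at most $3$ on each block. A second-level class consists, on each block, of complements of disjoint sets, so it has VC dimension at most $1$ there. The cascade therefore has dimension at most $3d$.

Every internal node has a child of error at most $\eta$. At a first level choose $a=x_N(\gamma_{k,D})$, which has error zero. At a second level choose $i=\rho(a,\gamma_{k,D})$ and apply (2).

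### 4.2. The Lower Bound

A round *succeeds* in block $k$ if $i=\rho(a,\gamma_{k,D})\ge1$, and *fails* otherwise. The next lemma also allows examples that carry only a key, as Section 5 will need.

**Lemma 6** Draw the secrets independently and uniformly. Suppose each of the $m$ examples carries at most one key and at most one record, and that everything else in the sample, including all types and vectors $\xi$, is independent of the secrets. Let $S_k$ be the set of types of the sampled records for block $k$. For every learner, the number of successes in block $k$ is at most $|S_k|+X_k$, where $X_k$ is a nonnegative integer with $\mathbb E X_k\le\eta$.

*Proof.* Condition on the whole sample and on the learner's coins. This fixes the path, and hence the state $D$ and the vertex $a$ in every round.

The likelihood of the sample is constant on the secrets consistent with it. So $\gamma_{k,D}$ is conditionally uniform on the intersection $C$ of the cosets reported for it. These are at most $m$ key cosets, together with vertices whose types lie in $S_k\setminus D$.

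Let $j\in[N]$ lie outside $S_k\setminus D$. At least $p-1$ generators of $E_j$ lie in all the sampled sets $J_\xi$, and right multiplication by them preserves $C$. By Lemma 5, the rank equals $j$ with conditional probability at most $1/(p-1)$.

Let $X_k$ count the rounds whose rank is positive and outside $S_k\setminus D$. Then $\mathbb EX_k\le TN/(p-1)\le\eta$. Every other success adds a new element of $S_k$ to the state. ∎

The proof conditions on everything the learner sees. This is why looking ahead cannot help it.

**Theorem 1** Let $L\ge2$ be even, $d,m\ge1$ and $0<\eta\le1/20$. There are a cascade of depth $L$ and dimension at most $3d$, and a finite family of distributions, with the following properties. Under each distribution, every internal node has a child of error at most $\eta$. For every learner, there is a distribution in the family under which the classifiers $c_1,\dots,c_L$ on its path satisfy
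$$\mathbb E\,\frac1L\sum_{l=1}^L Er(c_l)\ \ge\ \frac1{20}\min\Big\{1,\frac{Ld}{m}\Big\}.$$
If $d=1$ and $L\ge2m+2$, the family can instead be chosen so that every learner, under some distribution in it, has $\max_l Er(c_l)\ge1-\eta$ with probability at least $1-\eta$.

*Proof.* Let $T=L/2$, and consider a failed round in one block.

- If the rank is $0$, the first classifier errs on every record with $y\notin D$. These have conditional probability at least $1-T/N\ge1-\eta$.
- If $i$ differs from the rank, the second classifier errs with conditional probability at least $1-\eta$, by (2).

Thus each failure adds at least $(1-\eta)w/d$ to the sum of the errors.

Take $w=\min\{1,Td/(2m)\}$. Then $\mathbb E|S_k|\le wm/d\le T/2$. By Lemma 6, each block has at least $T/2-\eta\ge0.45\,T$ failures in expectation. The expected average error is therefore at least $0.21\,w$, and $w\ge\frac14\min\{1,Ld/m\}$. Some choice of secrets attains at least the average.

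For the last statement take $w=1$. Since $T>m\ge|S_1|$, some round fails unless $X_1\ge1$. The latter event has probability at most $\eta$. ∎

Conversely, consider any cascade of dimension at most $3d$ in which every internal node has a child of error at most $1/m^2$. For $m\ge3Ld$, giving each level its own part of the sample yields expected average error $O\big(\frac{Ld}m\log\frac{em}{Ld}\big)$ by Lemma 1. So Theorem 1 is tight up to the logarithm.

## 5. Realization by Transformation Groups

We now make the failures accumulate in the error of the final hypothesis. To do so we add examples that carry only a key. They detect failures, but by Lemma 6 they do not help to avoid them.

### 5.1. Construction

Let $L=2T+2$ and $w=\min\{1/(6T+6),\,Td/(2m)\}$. All labels are again $0$. The data space $\mathcal Z$ consists of:

- the pool examples, with total mass $w$;
- for each round $t$, *audit examples* of total mass $w$, consisting of $t$, a uniform block and a key for it;
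- *markers* $z_1,\dots,z_L$, of mass $w$ each;
- a point $z_0$ with the remaining mass, which is at least $1/2$.

**Tree.** The first $2T$ levels have the options of Section 4, and the last two levels have one option each. Every level also has a *skip* option, which will correspond to the identity transformation. In computing states, audits and failures, a skip counts as a fixed default option. A leaf is *finished* if its last level is not skipped.

The classifier $c_v$ at a node $v$, including the root, is defined as follows.

- It is $0$ at $z_0$. It is $0$ at $z_l$ exactly when $v$ has depth at least $l$ and level $l$ was not skipped.
- If $v$ is a finished leaf, $c_v$ is $0$ on the pool. On an audit example it is $0$ exactly when $\lambda(a,\kappa_D)=i\ge1$, for the state and choices of the indicated round and block.
- Otherwise $c_v$ is $1$ on all audit examples. On the pool it is the classifier of Section 4 for the last unskipped level among the first $2T$, or $1$ if there is none.

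A skip does not change the classifier.

**Groups.** Give each non-root node that is not entered by a skip its own power of $3$ as a code. The *address* of $v$ is the vector in $\mathbb Z^L$ that lists the codes along its path, with $0$ at skipped levels and beyond its depth. An address determines its node up to trailing skips. Define $\varphi_u$ for $u\in\mathbb Z^L$ in three cases.

- If $u$ is the address of $v$, then $\varphi_u=c_v$.
- Let $v$ be a leaf that skips neither of the last two levels, and obtain $u$ from its address by zeroing one nonzero coordinate $l<L$. Then $\varphi_u$ equals $c_v$, except that it is $1$ at $z_0$ and $z_l$. We call $u$ a *shortcut*.
- In all other cases $\varphi_u\equiv1$.

The last coordinate of a shortcut identifies $v$, so the cases are consistent.

Let $\mathcal X=\mathcal Z\times\mathbb Z^L$, and put the data on $\mathcal Z\times\{0\}$. Define $h_0(z,u)=\varphi_u(z)$. Let $\mathcal G_l\cong\mathbb Z$ translate coordinate $l$, with $\mathcal G_0$ trivial. Set $\mathcal F_l=\mathcal G_{l+1}\cdots\mathcal G_L$ and $\mathbb H=[h_0]_{\mathcal F_0}$. On the data, the translate of $h_0$ by $u$ is $\varphi_u$.

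With $L+1$ identical tasks and $\mathcal T_l=\{1,\dots,L+1-l\}$, this is a hierarchical decomposition. Only the distribution depends on the secrets.

### 5.2. Properties of the Hierarchy

**Lemma 7** For every $h\in\mathbb H$ and every $l$, the VC dimension of $[h]_{\mathcal G_l}$ on all of $\mathcal X$ is at most $5d$.

*Proof.* By translation we may take $h=h_0$. For $x=(z,u)$, let $O(x)$ be the set of translations of coordinate $l$ that give the value $0$ at $x$.

If some coordinate of $u$ after $l$ is nonzero, the last such coordinate identifies at most one node. Coordinate $l$ must then become $0$ or the code of that node's ancestor. Hence $|O(x)|\le2$.

If $l=L$, at most two translations give addresses. At most one gives a shortcut: its leaf is determined by $u_{L-1}$ if this is nonzero, and by the first $L-2$ coordinates otherwise. Hence $|O(x)|\le3$.

In a shattered set of at least four points, each $O(x)$ has at least eight elements, and any two share at least four. So neither case above occurs. For each point, the first $l-1$ coordinates therefore address a node $v$, and $u_l+O(x)$ lies in the set consisting of $0$ and the codes of the children of $v$.

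Distinct translates of $\{0,1,3,9,\dots\}$ share at most one element, so all the points have the same $u_l$. Codes are distinct, so they also have the same $v$. The points are thus shattered by the unskipped children of $v$, together with the skip and the constant $1$. Adding one function raises the VC dimension by at most one. The dimension is therefore at most $3d+2$. ∎

Call $h$ *admissible* at level $l$ if it is obtained from $h_0$ by $l-1$ steps, each of excess less than $1/2$.

**Lemma 8** At every admissible $h$, the class $[h]_{\mathcal G_l}$ is $\eta$-clean and every step satisfies (1). Both cascade assumptions hold for every $\epsilon<1/2$ and all choices of minimizers.

*Proof.* Inductively, $h$ corresponds to a node $v$ of depth $l-1$. A step that does not lead to a child gives the constant $1$ or, at level $L$, possibly a shortcut. In either case its classifier is pointwise at least that of some child, and it errs at $z_0$. Its excess is then at least $1/2$, which gives (1) and completes the induction. It remains to consider children.

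*Cleanness.* For $l\le2T$, the children differ only on the pool and at $z_l$. The good child of Section 4 is $0$ there, outside a set of mass at most $\eta w$. At the last two levels the unskipped child is pointwise smallest. In particular, a skip always has excess at least $(1-\eta)w$.

*Multiplicativity.* Let $g$ lead to a child $v'$, with $l<L$. A completion $f$ leads to a leaf $v''$ below $v'$ with no further skips. Indeed, non-addresses err at $z_0$, and removing the later skips strictly lowers the error of a leaf. We have $c_{v''}\le c_{v'}$.

If $g$ is a skip, then $h\circ f=c_{v''}$ on the data. Otherwise $h\circ f$ is a shortcut, which differs from $c_{v''}$ only at $z_0$ and $z_l$, where $c_{v'}=0$. In both cases the product is $c_{v''}$. At level $L$ the completion is the identity, and $c_{v'}\le c_v$ gives the claim.

*Indifference.* Here $R^{gf}=-P(h\circ g=1,\ h\circ f=0)$. At level $L$ both residuals vanish. For $l<L$, the step $g^*$ is not a skip, so $h\circ f^*$ is $0$ on the pool and $1$ at $z_l$.

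Therefore $R^{g^*f^*}-R^{gf^*}$ equals the difference $\pi$ between the pool errors of $h\circ g$ and $h\circ g^*$. If $g$ is not a skip, then $\pi=ex(g)$. If it is, then $ex(g)=\pi+w$ and $\pi\ge-\eta w$. In both cases $|\pi|\le ex(g)$.

*Inequality (1).* Rounds that have not yet begun can be played with no audit error, by choosing $a=x_N(\gamma_{k,D})$ and $i=N$. So the least error attainable below an internal node is $w$ for each skip made, plus the least audit error attainable in the rounds already begun. We compare its increase with the excess.

- At the first level of a round, a block of positive rank adds at most $\eta w/d$. A block of rank $0$ adds at most $w/d$, and contributes at least $(1-\eta)w/d$ to the excess.
- At the second level, a block with $i$ equal to its rank adds at most $\eta w/d$. Any other block adds at most $w/d$, and contributes at least $(1-2\eta)w/d$ to the excess.
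- A skip before level $L$ adds at most $2w$, and has excess at least $(1-\eta)w$.
- The unskipped step at level $L-1$ adds nothing. At level $L$ the increase equals the excess.

Each case satisfies (1). ∎

### 5.3. The Final Error

**Theorem 2** Let $L\ge4$ be even, $d,m\ge1$ and $0<\eta\le1/20$. There are a hierarchical decomposition of identical tasks, an initial hypothesis $h_0$, and a finite family of distributions, with the following properties.

1. Every orbit $[h]_{\mathcal G_l}$ has VC dimension at most $5d$.
2. Under each distribution $Er(\mathbb H)=0$, and the conclusions of Lemma 8 hold, with the conventions of Section 2.1.
3. Every algorithm that knows the decomposition, receives $m$ examples in total and outputs $h^\diamond\in\mathbb H$ has, under some distribution in the family,
$$\mathbb E\,Er(h^\diamond)\ \ge\ \frac1{80}\min\Big\{1,\frac{L^2d}{m}\Big\}.$$

Conversely, suppose a decomposition of identical tasks with $\mathbb H=[h_0]_{\mathcal F_0}$ satisfies properties 1 and 2 with $\eta\le1/m^2$. If $m\ge5Ld$, the cascade with a separate part of the sample at each level has expected error $O\big(\frac{L^2d}{m}\log\frac{em}{Ld}\big)$.

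*Proof.* Playing $a=x_N(\gamma_{k,D})$ and $i=N$ throughout, with no skips, gives error zero. Lemmas 7 and 8 give the rest of properties 1 and 2.

An output that is not a finished leaf errs at $z_0$ or on all audit examples. Its error is thus at least $Tw$, which is at least the audit error of any finished leaf. It therefore suffices to bound the audit error of algorithms that output finished leaves.

By (2), each failure in a block adds at least $(1-\eta)w/d$ to this error. Since $\mathbb E|S_k|\le T/2$, Lemma 6 gives, for uniform secrets,
$$\mathbb E\,Er(h^\diamond)\ge(1-\eta)\,w\,(T/2-\eta)\ge0.4\,wT\ge0.4\min\Big\{\frac1{12},\frac{T^2d}{2m}\Big\}.$$
As $T\ge L/4$, property 3 follows.

For the converse, sum (1) over the levels. Stop at the first step of excess at least $1/2$, if there is one, since twice that excess already bounds the final error. Each step in the sum starts from an admissible hypothesis that is independent of its own sample. Apply Lemma 1 with $n=\lfloor m/L\rfloor$. ∎

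For comparison, give all $m$ examples to the target task, so that every pooled sample has size $m$. Without its term for the initial search, Theorem 3 of (Zweig and Weinshall, 2013) would give expected error $O(Ld\log(mL)/m)$. At $d=1$ and $m=L^2$ this tends to zero as $L$ grows. Theorem 2 shows that every proper learner has worst-case expected error at least $1/80$ there.

## 6. Summary

A bound on the VC dimension of each level does not make a sample reusable across a cascade, even when the whole cascade is known and each level is nearly noiseless. In the worst case, small average error $\epsilon$ per level costs $Ld/\epsilon$ examples, up to a logarithm. In the hierarchical multi-task model, under our conventions, small final error $\epsilon$ costs a proper learner $L^2d/\epsilon$ examples, again up to a logarithm.

The classes in the construction are very large, and the $\tilde O(\sqrt L\log K)$ upper bound for $K$ candidates shows that some such growth is unavoidable. Theorem 2 makes no claim about predictors outside $\mathbb H$, or about the stronger forms of multiplicativity set aside in Section 2.1.
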